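\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MO}{\mathcal{MO}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\title{R\'enyi entropy vectors: the exact range below order one\\
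and the optimal approximation constant above it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the vectors formed by the R\'enyi $\alpha$-entropies of the $2^n-1$
marginals of an $n$-party quantum state, with finite but unrestricted local
dimensions. Linden, Mosonyi and Winter proved that they approximate every
non-negative vector: arbitrarily well if $0<\alpha<1$, and up to an additive
error exponential in $n$ if $\alpha>1$. We bring both theorems into sharp form.

For $0<\alpha<1$ we determine the set of entropy vectors itself, without taking
a closure. It contains every strictly positive vector, and the only constraint
on a vector with a zero entry is additivity across the corresponding cut.

For $1<\alpha\leq\infty$ we show that the optimal worst-case error in the
maximum norm is exactly $\frac{\alpha}{\alpha-1}\log_2 p(n)
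=\frac{\alpha}{\alpha-1}(n-o(1))$. Here $p(n)$ is the largest size of a family
of subsets of an $n$-set not containing two disjoint sets and their union.
Moreover, every vector with all entries at least $\frac{\alpha}{\alpha-1}n$ is
attained without error.

We also determine the classical entropy vectors for $0<\alpha<1$. They form a
convex cone, which answers a question of the same authors. For
$1<\alpha\leq\infty$, the optimal error in approximating non-negative monotone
vectors classically is
$\frac{\alpha}{\alpha-1}\log_2\binom{n}{\lceil n/2\rceil}$.
\end{abstract}

\section{Prologue}

Which lists of numbers occur as the entropies of the parts of a quantum system?
For the von Neumann entropy, the possible lists are restricted by strong
subadditivity~\cite{LR}. Their closure is a convex cone~\cite{Pippenger}, but
from three parties on the set itself is not a cone~\cite{CDW}.

Linden, Mosonyi and Winter~\cite{LMW} found a very different situation for the
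R\'enyi entropies
\[
  S_\alpha(\rho)=\frac{1}{1-\alpha}\log\Tr\rho^\alpha .
\]
Prescribe a number $v_I\geq0$ for each non-empty set $I$ of the $n$ parties.
If $0<\alpha<1$, there are states whose entropies $S_\alpha(\rho_I)$ come
arbitrarily close to all the $v_I$~\cite[Theorem~3]{LMW}, although equality is
sometimes impossible~\cite[Remark~4]{LMW}. If $1<\alpha\leq\infty$, there is a
state with
\begin{equation}\label{eq:old}
  |S_\alpha(\rho_I)-v_I|\leq \beta\,2^{n+1}\log(n+1)\quad\text{for all }I,
  \qquad\text{where }\beta:=\frac{\alpha}{\alpha-1}
\end{equation}
(and $\beta:=1$ for $\alpha=\infty$)~\cite[Theorem~7]{LMW}. Here some error is
unavoidable for $n\geq2$, because of an inequality of
Audenaert~\cite{Audenaert}. For probability distributions and $\alpha\neq0,1$,
non-negativity and monotonicity account for all homogeneous
inequalities~\cite[Theorems~10 and~11]{LMW}. Whether the classical entropy
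vectors form a cone for $0<\alpha<1$ was left open.

Much of the later work concerns special orders or few parties. Cadney \emph{et
al.}~\cite{CHLW} found new inequalities at $\alpha=0$. At $\alpha=2$, Rains'
shadow inequalities~\cite{Rains} give many linear constraints on the
purities~\cite{EHGS}, and dimension-dependent inequalities are
known~\cite{MKESH}. Recently Morelli and Huber~\cite{MH} described the closure
of the set of purity vectors for $n=2$ and its convex hull for $n=3$, and
Morelli~\cite{Morelli} studied dimension-free spectral inequalities for pure
states of three parties. We are not aware of an earlier sharpening of the two
approximation theorems for general $n$ and $\alpha$.

For $0<\alpha<1$, theorem~\ref{thm:exact} below decides for every vector whether
it is attained. In particular, any $2^n-1$ positive numbers are \emph{equal} to
the entropies of the marginals of a finite-dimensional state.

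For $1<\alpha\leq\infty$, theorem~\ref{thm:constant} replaces the constant in
\eqref{eq:old} by $\beta\log p(n)<\beta n$, and shows that this is optimal for
every $n$ and every such $\alpha$. The number $p(n)$ comes from the problem of
Erd\H{o}s and Kleitman on partition-free families of sets. The upper bound
rests on a matching argument, and the lower bound on an inequality for the
Schatten norms of arbitrarily many overlapping marginals. In addition,
theorem~\ref{thm:kraft} shows that a whole translate of the orthant consists of
entropy vectors.

Section~\ref{sec:classical} gives the classical counterparts of
theorems~\ref{thm:exact} and~\ref{thm:constant}, and answers the question about
the classical cone affirmatively.

\section{R\'enyi entropy vectors}\label{sec:vectors}

Logarithms are to base $2$, all Hilbert spaces are finite-dimensional, and
$S_\infty(\rho)=-\log\|\rho\|_\infty$. Let $n\geq1$, let $[n]=\{1,\ldots,n\}$,
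and let $\cP$ be the family of non-empty subsets of $[n]$. The symbol $\subset$
allows equality. Following~\cite{LMW}, put
\[
  \Sigma_\alpha^n:=\bigl\{(S_\alpha(\rho_I))_{I\in\cP}\ :\
  \rho\text{ an $n$-party state}\bigr\}\subset\RR_{\geq0}^{\cP},
\]
where $\rho_I$ is the marginal on $I$. The subset obtained from classical
states, that is, from joint distributions of $n$ finite-valued random variables,
is $\Gamma_\alpha^n$. For distributions we write $H_\alpha$ in place of
$S_\alpha$. The vector with all entries $1$ is $\one$.

We often purify $\rho$ by a party $n+1$, and write $I^c:=[n+1]\setminus I$.
Complementary marginals of a pure state have the same non-zero spectrum.
Accordingly, we extend every $v\in\RR^{\cP}$ to all subsets of $[n+1]$ by
\begin{equation}\label{eq:extend}
  v_\emptyset:=0,\qquad v_{I^c}:=v_I .
\end{equation}
Each cut of $[n+1]$ into two non-empty sides has exactly one side in $\cP$, so
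the members of $\cP$ may also be read as cuts. A pure state of $n+1$ parties is
regarded as an $n$-party state by tracing out the last party.

All our states are built by three operations. The first is the tensor product,
under which entropy vectors add.

The second is the preparation of a generalised GHZ state. Fix
$0<\alpha\leq\infty$. By continuity, for every $s\geq0$ there is a finite
distribution $Q$ with $H_\alpha(Q)=s$. For $\emptyset\neq B\subset[n+1]$ let
\[
  \gamma_B(s):=\sum_x\sqrt{Q(x)}\ \bigotimes_{i\in B}\ket{x}_i ,
\]
the parties outside $B$ having one-dimensional systems. Say that $J$
\emph{splits} $B$ if both $B\cap J$ and $B\setminus J$ are non-empty. The
entropy of $\gamma_B(s)$ on $J$ is $s$ if $J$ splits $B$, and $0$ otherwise.

The third, also used in~\cite{LMW}, is the direct sum
$\rho=\bigoplus_k t_k\sigma^k$ of $n$-party states $\sigma^k$ with probabilities
$t_k$. This is their mixture, with a copy of the label $k$ given to every party.
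It is classical if the $\sigma^k$ are. Each marginal $\rho_I$, $I\in\cP$, is
block diagonal with blocks $t_k\sigma^k_I$, so
\begin{equation}\label{eq:sum}
  \Tr\rho_I^\alpha=\sum_k t_k^\alpha\,\Tr(\sigma_I^k)^\alpha
  \quad(\alpha<\infty),\qquad
  \|\rho_I\|_\infty=\max_k t_k\|\sigma^k_I\|_\infty .
\end{equation}

\section{$0<\alpha<1$}\label{sec:small}

Let $0<\alpha<1$. In view of \eqref{eq:sum}, we work with the vector
$z(\rho)\in\RR^{\cP}$ given by
\[
  z_I(\rho):=\Tr\rho_I^\alpha=2^{(1-\alpha)S_\alpha(\rho_I)} .
\]
The construction in~\cite{LMW} adds to a product state one summand of small
weight and large dimension. We add several at once, and solve for their weights
so that the errors cancel.

\begin{lemma}\label{lem:solve}
Let $g_1,\ldots,g_r$ span a subspace $W\subset\RR^{\cP}$ containing $\one$.
Suppose that for each $k$ there are states $\sigma^{k,M}$ and numbers
$L_{k,M}>0$, $M=1,2,\ldots$, such that $z(\sigma^{k,M})\in W$ and
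\[
  L_{k,M}\to\infty,\qquad z(\sigma^{k,M})/L_{k,M}\to g_k\qquad(M\to\infty).
\]
Then for all $c_1,\ldots,c_r>0$ there is a state $\rho$ with
$z(\rho)=\one+\sum_k c_kg_k$. If the $\sigma^{k,M}$ are classical, $\rho$ can be
chosen classical.
\end{lemma}

\begin{proof}
Let $T,T_M\colon\RR^r\to W$ be the linear maps with columns $g_k$ and
$z(\sigma^{k,M})/L_{k,M}$, respectively. Then $T_M\to T$, and $T$ has a right
inverse $R$. Since $T_MR\to\id_W$, for large $M$ the map $R_M:=R(T_MR)^{-1}$ is a
right inverse of $T_M$, and $R_M\to R$. For $0\leq t\leq1$ define
\[
  c^M(t):=c+R_M\Bigl[(T-T_M)c+\bigl(1-(1-t)^\alpha\bigr)\one\Bigr],
\]
so that
\begin{equation}\label{eq:solve}
  (1-t)^\alpha\one+T_M\,c^M(t)=\one+Tc .
\end{equation}
The square bracket is small when $M$ is large and $t$ is small. Hence there are
$\eta\in(0,1)$ and $M_0$ such that $0<c_k^M(t)<2c_k$ for all $k$, all
$t\in[0,\eta]$ and all $M\geq M_0$. Fix $M\geq M_0$ with
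$\sum_k(2c_k/L_{k,M})^{1/\alpha}\leq\eta$, and put
\[
  \tau_k(t):=\bigl(c^M_k(t)/L_{k,M}\bigr)^{1/\alpha}.
\]
The continuous function $t\mapsto\sum_k\tau_k(t)$ maps $[0,\eta]$ into itself,
so it has a fixed point $t$. With this $t$,
\[
  \rho:=(1-t)\,\proj{0}^{\ox n}\oplus\bigoplus_{k=1}^r\tau_k(t)\,\sigma^{k,M}
\]
is a normalised state. By \eqref{eq:sum}, $z(\rho)$ is the left side of
\eqref{eq:solve}.
\end{proof}

\begin{proposition}\label{prop:positive}
If $0<\alpha<1$ and $v_I>0$ for all $I\in\cP$, then $v\in\Sigma_\alpha^n$.
\end{proposition}

\begin{proof}
We use the network of entangled pairs that underlies \cite[Proposition~2]{LMW}.
For $I\in\cP$, let $\sigma^{I,M}$ consist of one maximally entangled state of
Schmidt rank $M$ for every pair $(i,j)\in I\times I^c$. Then
\[
  z_J(\sigma^{I,M})=M^{(1-\alpha)e_I(J)},
\]
where $e_I(J)$ counts the pairs having exactly one member in $J$. If all pairs
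are counted, then $J$ is $I$ or $I^c$, and for $J\in\cP$ this means $J=I$. So
with $L_{I,M}:=M^{(1-\alpha)|I||I^c|}$, the vector $z(\sigma^{I,M})/L_{I,M}$
tends to the $I$th coordinate vector. Apply lemma~\ref{lem:solve} with
$W=\RR^{\cP}$ and $c_I=2^{(1-\alpha)v_I}-1>0$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $0<\alpha<1$. A vector $v\in\RR^{\cP}_{\geq0}$, extended by
\eqref{eq:extend}, belongs to $\Sigma_\alpha^n$ if and only if
\begin{equation}\label{eq:factor}
  v_K=0\ \Longrightarrow\ v_I=v_{I\cap K}+v_{I\setminus K}
  \qquad\text{for all }I,K\subset[n+1].
\end{equation}
\end{theorem}

\begin{proof}
A pure state with zero entropy on $K$ is a product across the cut $K|K^c$. This
gives the necessity of \eqref{eq:factor}.

For sufficiency we prove the following by induction on $|N|$. Let $N$ be a
finite non-empty set, and let $v$ be a non-negative function on its subsets with
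$v_\emptyset=0$ and $v_{N\setminus I}=v_I$, satisfying the implication in
\eqref{eq:factor} for $I,K\subset N$. Then $v$ lists the entropies of a pure
state of the parties $N$.

For $|N|=1$ there is nothing to prove. If $|N|\geq2$ and $v$ is positive on all
non-empty proper subsets, purify the state given by
proposition~\ref{prop:positive} for $|N|-1$ parties. Otherwise
$v_K=v_{N\setminus K}=0$ for some non-empty proper subset $K$. For $I\subset K$,
condition \eqref{eq:factor} gives
\[
  v_I=v_{N\setminus I}=v_{K\setminus I}+v_{N\setminus K}=v_{K\setminus I}.
\]
Thus the restriction of $v$ to the subsets of $K$ satisfies the induction
hypothesis, and the same holds for $N\setminus K$. The tensor product of the two
resulting pure states has entropy $v_{I\cap K}+v_{I\setminus K}=v_I$ on every
$I\subset N$.
\end{proof}

\begin{remark}
Among non-negative vectors, condition \eqref{eq:factor} is preserved by sums and
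non-negative multiples. So $\Sigma_\alpha^n$ itself is a convex cone, and it is
the same for all $\alpha\in(0,1)$. For $n=2$ it is the union of the open orthant
and the three rays $(s,s,0)$, $(s,0,s)$, $(0,s,s)$, $s\geq0$.
\end{remark}

\section{$1<\alpha\leq\infty$}\label{sec:large}

In all statements of this section, $1<\alpha\leq\infty$ and
$\frac1\alpha+\frac1\beta=1$. In terms of the Schatten norm,
$S_\alpha(\rho)=-\beta\log\|\rho\|_\alpha$.

A \emph{triangle} is a family $\{A,B,A\cup B\}$ with $A,B\in\cP$ disjoint.
Equivalently, it consists of the three cuts $A|A^c$, $B|B^c$, $C|C^c$ of a
partition of $[n+1]$ into three non-empty blocks $A,B,C$. A family
$\cF\subset\cP$ containing no triangle is \emph{partition-free}, and we set
\[
  p(n):=\max\{|\cF|\ :\ \cF\subset\cP\text{ partition-free}\}.
\]
With $m=\lfloor n/3\rfloor$, the sets of sizes $m+1,\ldots,2m+1$ form a
partition-free family. Every other set has size at distance at least $n/6$ from
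$n/2$, so by Hoeffding's inequality
\begin{equation}\label{eq:pn}
  2^n-1\ \geq\ p(n)\ \geq\ \sum_{k=m+1}^{2m+1}\binom nk
  \ \geq\ \bigl(1-2e^{-n/18}\bigr)2^n .
\end{equation}
The middle inequality is an equality for $n=3m+1$ by a theorem of
Kleitman~\cite{Kleitman}, and for the other residues, when $m\geq6$, by a
theorem of Frankl and Kupavskii~\cite[Theorem~2]{FK}. These two theorems make
our constant explicit for all $n\geq18$, but our proofs do not use them.

We begin with the construction. Under tensor products, which are used
in~\cite{LMW} to combine the coordinates, errors add up. A direct sum instead
takes an approximate minimum of entropy vectors, at a cost only logarithmic in
the number of terms.

\begin{lemma}\label{lem:min}
Let $\sigma^1,\ldots,\sigma^r$ be states with $\min_kS_\alpha(\sigma^k_I)=v_I$
for all $I\in\cP$. Then $\rho=\bigoplus_k\frac1r\sigma^k$ satisfies
\[
  v_I+\log r\leq S_\alpha(\rho_I)\leq v_I+\beta\log r\qquad(I\in\cP).
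\]
\end{lemma}

\begin{proof}
The largest of the norms $\|\sigma^k_I\|_\alpha$ is $2^{-v_I/\beta}$. By
\eqref{eq:sum},
\[
  r^{-1}\,2^{-v_I/\beta}\leq\|\rho_I\|_\alpha
  \leq r^{-1+1/\alpha}\,2^{-v_I/\beta}.
\]
Now apply $-\beta\log$.
\end{proof}

One summand for each cut would give the error $\beta\log(2^n-1)$. To reach the
optimum, we let some summands serve two cuts. Given $v\in\RR^{\cP}$, define a
graph $G_v$ with vertex set $\cP$: distinct $I,J$ are adjacent if they lie in a
triangle on which the maximum of $v$ is attained at $I$ or at $J$. Every
triangle then induces a connected subgraph of $G_v$.

\begin{lemma}\label{lem:matching}
For every $v$, the set $\cP$ can be partitioned into at most $p(n)$ parts, each
of which is a single vertex or an edge of $G_v$.
\end{lemma}

\begin{proof}
Let $\nu$ be the size of a maximum matching in $G_v$. The Tutte--Berge
formula~\cite{LP} provides a set $U$ of vertices such that
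\[
  \nu=|U|+\sum_{\cK}\bigl\lfloor|\cK|/2\bigr\rfloor ,
\]
where $\cK$ runs over the connected components of $G_v-U$. The edges of a
maximum matching and the unmatched vertices therefore partition $\cP$ into
\[
  |\cP|-\nu=\sum_{\cK}\bigl\lceil|\cK|/2\bigr\rceil
\]
parts. It suffices to find a partition-free family of at least this size.

In each component we use the averaging argument familiar from sum-free
sets~\cite{Erdos}. A uniformly random subset of $[n]$ meets a given $I\in\cP$ in
an odd number of points with probability $\frac12$. So there is a set
$T_{\cK}\subset[n]$ for which
\[
  \cF_{\cK}:=\{I\in\cK\ :\ |I\cap T_{\cK}|\text{ is odd}\}
\]
has at least $\lceil|\cK|/2\rceil$ members. Suppose that
$\bigcup_{\cK}\cF_{\cK}$ contains a triangle $\{A,B,A\cup B\}$. This triangle
avoids $U$ and is connected in $G_v$, so it lies in a single $\cF_{\cK}$. But
then $|(A\cup B)\cap T_{\cK}|$ is both odd and a sum of two odd numbers, which is
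impossible. Hence $\bigcup_{\cK}\cF_{\cK}$ is partition-free.
\end{proof}

\begin{proposition}\label{prop:upper}
For every $v\in\RR^{\cP}_{\geq0}$ there is a state $\rho$ with
\[
  v_I+\log p(n)\leq S_\alpha(\rho_I)\leq v_I+\beta\log p(n)\qquad(I\in\cP).
\]
\end{proposition}

\begin{proof}
Let $L:=\max_Iv_I$, and take the partition from lemma~\ref{lem:matching}. For
each part we construct a state whose entropies equal $v$ on that part and are at
least $v$ everywhere.

For a single vertex $I$, take
\[
  \gamma_I(L)\ox\gamma_{I^c}(L)\ox\gamma_{[n+1]}(v_I).
\]
Its entropy on $I$ is $v_I$. Any other $J\in\cP$ splits $I$ or $I^c$, and so has
entropy at least $L\geq v_J$.

For an edge, choose a triangle witnessing the adjacency. Name the blocks of the
corresponding partition of $[n+1]$ so that the edge consists of the cuts $A|A^c$
and $C|C^c$, and $v_C\geq\max\{v_A,v_B\}$. Take
\[
  \gamma_A(L)\ox\gamma_B(L)\ox\gamma_C(L)\ox
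  \gamma_{[n+1]}(v_A)\ox\gamma_{B\cup C}(v_C-v_A).
\]
The entropy is $v_A$ on $A$, it is $v_C$ on $C$, and it is $v_C\geq v_B$ on $B$.
Any $J\in\cP$ outside the triangle splits one of the three blocks, and so has
entropy at least $L$.

Repeating states if necessary, we have exactly $p(n)$ states whose entropy
vectors have coordinatewise minimum $v$. Lemma~\ref{lem:min} finishes the proof.
\end{proof}

For the converse we need a bound on the product of two operators acting on
overlapping systems. It follows by standard complex interpolation, and contains
no dimension factor.

\begin{lemma}\label{lem:overlap}
Let $X$ act on $\cH_A\ox\cH_B$ and $Y$ on $\cH_B\ox\cH_C$, where any of the
spaces may be one-dimensional. For $1\leq q\leq\infty$,
\[
  \|(X\ox\id_C)(\id_A\ox Y)\|_q\leq\|X\|_q\,\|Y\|_q .
\]
\end{lemma}

\begin{proof}
The case $q=\infty$ is immediate. For $q=1$, the singular value decomposition
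and the triangle inequality reduce the claim to $X=\ket a\bra\mu$ and
$Y=\ket\nu\bra b$, with unit vectors $a,\mu,\nu,b$. The product is then
\[
  (\ket a\ox\id_C)\,K\,(\id_A\ox\bra b),\qquad
  K:=(\bra\mu\ox\id_C)(\id_A\ox\ket\nu)\colon\ \cH_A\to\cH_C .
\]
The outer factors are contractions. In product bases
$K_{ki}=\sum_j\nu_{jk}\overline{\mu_{ij}}$, so $K$ is a product of two matrices
of Hilbert--Schmidt norm $1$. Hence $\|K\|_1\leq1$.

Now let $1<q<\infty$, with conjugate exponent $q'$. Assume
$\|X\|_q=\|Y\|_q=1$, and let $Z$ be an operator on the whole space with
$\|Z\|_{q'}=1$. With polar decompositions $X=U_1|X|$, $Y=U_2|Y|$, $Z=U_3|Z|$,
and powers taken on the supports, put
\[
  f(\zeta):=\Tr\Bigl[\bigl(U_1|X|^{q\zeta}\ox\id_C\bigr)
  \bigl(\id_A\ox U_2|Y|^{q\zeta}\bigr)\,U_3|Z|^{q'(1-\zeta)}\Bigr].
\]
This function is entire, and bounded on the strip
$0\leq\operatorname{Re}\zeta\leq1$. The operator norm case gives $|f|\leq1$ on
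$\operatorname{Re}\zeta=0$, and the trace norm case gives $|f|\leq1$ on
$\operatorname{Re}\zeta=1$. By the three-lines theorem,
\[
  \bigl|\Tr\,(X\ox\id_C)(\id_A\ox Y)Z\bigr|=|f(1/q)|\leq1 .
\]
Taking the supremum over $Z$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:ineq}
Let $\cF\subset\cP$ be non-empty.

\emph{(i)} For a state $\rho$, put $x_I:=\|\rho_I\|_\alpha$, $x_\emptyset:=1$ and
$\xi:=\sum_{I\in\cF}x_I$. Then
\begin{equation}\label{eq:ineq}
  \xi(\xi-1)\leq\sum_{\substack{I,J\in\cF\\ I\neq J}}
  \min\{x_{I\cup J},\,x_{I\cap J},\,x_{I\setminus J},\,x_{J\setminus I}\},
\end{equation}
where the sum is over ordered pairs.

\emph{(ii)} Suppose that $\cG\subset\cP$ contains at least one of $I\cup J$,
$I\cap J$, $I\setminus J$, $J\setminus I$ for any two distinct $I,J\in\cF$. If
$C<\beta\log|\cF|$ and $L$ is large enough, then no state has entropies at most
$C$ throughout $\cF$ and at least $L$ throughout $\cG$.
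\end{proposition}

\begin{proof}
(i) As in Audenaert's proof~\cite{Audenaert}, we write each norm as the
expectation of a dual operator. We then use a second moment argument of the
Chung--Erd\H{o}s type~\cite{CE}.

Let $\psi$ be a purification of $\rho$, and extend the notation $\rho_K$ and
$x_K$ to its marginals on all $K\subset[n+1]$. For $I\in\cF$ take a Schmidt
decomposition $\psi=\sum_a\sqrt{\lambda_a}\,e_a\ox f_a$ across $I|I^c$. Choose
numbers $w_a\geq0$ with $\sum_aw_a^\beta=1$ and $\sum_aw_a\lambda_a=x_I$, and
set
\[
  X_I:=\sum_aw_a\proj{e_a},\qquad X_{I^c}:=\sum_aw_a\proj{f_a}.
\]
Each of these operators has Schatten $\beta$-norm $1$ on its own subsystem.
Tensored with the identity, they have the same effect on $\psi$:
\[
  \phi_I:=X_I\psi=X_{I^c}\psi .
\]
Since $w_a\leq1$, we have $\|\phi_I\|^2\leq\langle\psi,\phi_I\rangle=x_I$.

Let $I,J\in\cF$ be distinct. For any $I'\in\{I,I^c\}$ and $J'\in\{J,J^c\}$,
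regard $X_{I'}X_{J'}$ as an operator on the parties $I'\cup J'$. Its
$\beta$-norm is at most $1$ by lemma~\ref{lem:overlap}, applied to the systems
$I'\setminus J'$, $I'\cap J'$ and $J'\setminus I'$. H\"older's inequality gives
\[
  |\langle\phi_I,\phi_J\rangle|
  =\bigl|\Tr\rho_{I'\cup J'}X_{I'}X_{J'}\bigr|\leq x_{I'\cup J'} .
\]
The four possible sets $I'\cup J'$ are $I\cup J$, $(I\cap J)^c$,
$(I\setminus J)^c$ and $(J\setminus I)^c$. As $x_{K^c}=x_K$, the overlap
$|\langle\phi_I,\phi_J\rangle|$ is at most the minimum in \eqref{eq:ineq}.
Finally, by Cauchy--Schwarz,
\[
  \xi^2=\Bigl\langle\psi,\sum_{I\in\cF}\phi_I\Bigr\rangle^2
  \leq\Bigl\|\sum_{I\in\cF}\phi_I\Bigr\|^2
  \leq\xi+\sum_{I\neq J}|\langle\phi_I,\phi_J\rangle| .
\]

(ii) Such a state would have $\xi\geq\xi_0:=|\cF|\,2^{-C/\beta}>1$. By (i),
\[
  0<\xi_0(\xi_0-1)\leq|\cF|^2\,2^{-L/\beta},
\]
which fails for large $L$.
\end{proof}

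\begin{theorem}\label{thm:constant}
For every $n\geq1$ and $1<\alpha\leq\infty$,
\[
  \sup_{v\in\RR^{\cP}_{\geq0}}\ \inf_{\rho}\ \max_{I\in\cP}
  \bigl|S_\alpha(\rho_I)-v_I\bigr|\ =\ \beta\log p(n).
\]
For each $v$ there is a state with error at most $\beta\log p(n)$. As
$n\to\infty$, this constant is $\beta\bigl(n-O(e^{-n/18})\bigr)$.
\end{theorem}

\begin{proof}
The upper bound is proposition~\ref{prop:upper}, and the asymptotic form follows
from \eqref{eq:pn}.

For the lower bound, let $\cF$ be partition-free of size $p(n)$, and put
$\cG:=\cP\setminus\cF$. Take distinct $I,J\in\cF$. If they are disjoint, then
$I\cup J\in\cG$. If they meet, we may assume by symmetry that
$I\setminus J\neq\emptyset$. Then $\{I\cap J,\,I\setminus J,\,I\}$ is a triangle,
so $I\cap J$ or $I\setminus J$ is in $\cG$. Thus
proposition~\ref{prop:ineq}(ii) applies. Given $0\leq C<\beta\log p(n)$, let $v$
be $0$ on $\cF$ and $L+C$ on $\cG$. For large $L$, no state has all its
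entropies within $C$ of $v$.
\end{proof}

The vectors used for the lower bound have many small entries. When all entries
are large, the error can be removed altogether. The sufficient condition has the
form of Kraft's inequality.

\begin{theorem}\label{thm:kraft}
Let $1<\alpha\leq\infty$. Every $v\in\RR^{\cP}$ with
\[
  \sum_{I\in\cP}2^{-v_I/\beta}<1
\]
belongs to $\Sigma_\alpha^n$. In particular this holds if
$v_I>\beta\log(2^n-1)$ for all $I$, and so
$\beta n\one+\RR^{\cP}_{\geq0}\subset\Sigma_\alpha^n$.
\end{theorem}

\begin{proof}
Put $x_I:=2^{-v_I/\beta}$, and choose a probability vector $(t_I)_{I\in\cP}$ with
$t_I>x_I$ for all $I$. For parameters $L\geq0$ and $s_I\geq0$, let $\sigma^I$ be
the $n$-party state given by
$\gamma_I(L)\ox\gamma_{I^c}(L)\ox\gamma_{[n+1]}(s_I)$, and let
$\rho:=\bigoplus_It_I\sigma^I$. Then
\[
  t_I\|\sigma^I_J\|_\alpha=\epsilon^{d(I,J)}y_I,\qquad
  \epsilon:=2^{-L/\beta},\quad y_I:=t_I2^{-s_I/\beta}.
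\]
Here $d(I,J)$ is the number of the two sets $I,I^c$ that $J$ splits, so it
vanishes exactly when $J=I$. The numbers $y_I\in(0,t_I]$ can be chosen freely.

If $\alpha=\infty$, take $y_I=x_I$. For small $\epsilon$, \eqref{eq:sum} gives
$\|\rho_J\|_\infty=x_J$ for all $J$. If $\alpha<\infty$, we need
\[
  \sum_{I\in\cP}\epsilon^{\alpha d(I,J)}\,y_I^\alpha=x_J^\alpha\qquad(J\in\cP).
\]
This is a linear system for the $y_I^\alpha$ whose matrix tends to the identity
as $\epsilon\to0$. For small $\epsilon$ it has a unique solution, and this
solution tends to $(x_I^\alpha)_I$. It therefore lies in $\prod_I(0,t_I^\alpha)$
once $\epsilon$ is small enough.
\end{proof}

\begin{remark}\label{rem:shift}
Let $D_\alpha(n)$ be the infimum of all $D$ with
$D\one+\RR^{\cP}_{\geq0}\subset\Sigma^n_\alpha$. Theorems~\ref{thm:constant}
and~\ref{thm:kraft} give
\[
  \beta\log p(n)\leq D_\alpha(n)\leq\beta\log(2^n-1),
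\]
and the two bounds differ by $O(\beta e^{-n/18})$. For $\alpha=\infty$ the two
sides in proposition~\ref{prop:upper} coincide, so $D_\infty(n)=\log p(n)$.
\end{remark}

For two disjoint sets, \eqref{eq:ineq} follows from Audenaert's inequality
$x_A+x_B\leq1+x_{A\cup B}$. Its use lies in large families. For comparison, at
$\alpha=2$ the shadow inequality
$\sum_{I\subset[n]}(-1)^{|I|}x_I^2\geq0$~\cite{Rains,EHGS}, tested on vectors
that vanish on odd sets and are large on non-empty even sets, bounds the
constant of theorem~\ref{thm:constant} from below by $n-1$. The true value is
$2n-o(1)$.

\section{Classical case}\label{sec:classical}

Let $\MO^n$ be the cone of vectors $v\in\RR^{\cP}_{\geq0}$ with $v_I\leq v_J$
whenever $I\subset J$. It contains $\Gamma_\alpha^n$. In this section all sets
are subsets of $[n]$, and we keep the convention $v_\emptyset=0$.

For $0<\alpha<1$ there is one further constraint. It expresses the augmentation
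rule for functional dependencies~\cite{Armstrong}: a variable determined by some
others is also determined by any larger collection.

\begin{theorem}\label{thm:classical-exact}
Let $0<\alpha<1$. A vector $v$ belongs to $\Gamma_\alpha^n$ if and only if
$v\in\MO^n$ and
\begin{equation}\label{eq:fd}
  v_{I\cup\{i\}}=v_I\ \Longrightarrow\ v_{J\cup\{i\}}=v_J
  \qquad\text{for all }I\subset J\subset[n],\ i\in[n].
\end{equation}
Consequently $\Gamma_\alpha^n$ is a convex cone, the same for all
$\alpha\in(0,1)$, and $\overline{\Gamma_\alpha^n}=\MO^n$.
\end{theorem}

\begin{proof}
Let $X_1,\ldots,X_n$ be random variables. Since $(a+b)^\alpha<a^\alpha+b^\alpha$
for $a,b>0$, we have $H_\alpha(X_{I\cup\{i\}})\geq H_\alpha(X_I)$, with equality
exactly when $X_i$ is almost surely a function of $X_I$. This proves necessity.

Conversely, let $v\in\MO^n$ satisfy \eqref{eq:fd}. If $v_{\{i\}}=0$, then
$v_{J\cup\{i\}}=v_J$ for all $J$, and we can make $X_i$ constant and remove this
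party. If no party remains we are done. So assume that $v$ is strictly positive
on $\cP$. For $I\in\cP$ define
\[
  \overline I:=\{i\in[n]\ :\ v_{I\cup\{i\}}=v_I\}\supset I .
\]
By \eqref{eq:fd}, $I\subset J$ implies $\overline I\subset\overline J$. Adding
the elements of $\overline I$ to $I$ one at a time shows that
$v_{\overline I}=v_I$. If $v_{\overline I\cup\{i\}}=v_{\overline I}$, then
monotonicity forces $v_{I\cup\{i\}}=v_I$, so $i\in\overline I$. Thus
$I\mapsto\overline I$ is a closure operation. Let
$\cL:=\{F\in\cP:\overline F=F\}$, ordered by inclusion. On $\cL$ the function $v$
is strictly increasing: if $F\subset F'$ and $i\in F'\setminus F$, then
$v_F<v_{F\cup\{i\}}\leq v_{F'}$.

We apply lemma~\ref{lem:solve} in the space
\[
  W:=\{w\in\RR^{\cP}\ :\ w_I=w_{\overline I}\text{ for all }I\}\cong\RR^{\cL}.
\]
For each non-empty upward closed family $\cU\subset\cL$, let $g_{\cU}\in W$ be
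the indicator vector of $\{I\in\cP:\overline I\in\cU\}$. These vectors span $W$,
since those of the families $\{F'\in\cL:F'\supset F\}$, $F\in\cL$, form a
triangular system with ones on the diagonal.

To obtain $g_{\cU}$ as a limit, we use a version of the replicated secret
sharing scheme of Ito, Saito and Nishizeki~\cite{ISN}. (Secret sharing served a
similar purpose for the relative entropy in~\cite{ILW}.) Put
$\cD:=(\cL\setminus\cU)\cup\{\emptyset\}$. Take independent variables $Y_F$,
$F\in\cD$, uniform on $[M]$, and let
\[
  X_i:=(Y_F\ :\ F\in\cD,\ i\notin F).
\]
The parties in $I\in\cP$ hold $Y_F$ exactly when $I\not\subset F$, which is
equivalent to $\overline I\not\subset F$. The corresponding classical state
therefore has
\[
  z_I=M^{(1-\alpha)e(I)},\qquad e(I):=|\{F\in\cD:\overline I\not\subset F\}|,
\]
and this vector lies in $W$. If $\overline I\in\cU$, then $e(I)=|\cD|$, because
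$\cU$ is upward closed. Otherwise $\overline I\in\cD$, and $e(I)<|\cD|$. Hence
$z/M^{(1-\alpha)|\cD|}\to g_{\cU}$, and the denominator tends to infinity.

Finally, the vector $w_I:=2^{(1-\alpha)v_I}-1$ lies in $W$, and is positive and
strictly increasing on $\cL$. The same holds for $w-\epsilon\sum_{\cU}g_{\cU}$ if
$\epsilon>0$ is small. This last vector is a non-negative combination of the
indicator vectors of its non-empty upper level sets, which are among the
$g_{\cU}$. So $w=\sum_{\cU}c_{\cU}g_{\cU}$ with all $c_{\cU}>0$, and
lemma~\ref{lem:solve} gives a classical state with $z=\one+w$. Its entropy vector
is $v$.

Within $\MO^n$, condition \eqref{eq:fd} is preserved by sums and non-negative
multiples. For any $v\in\MO^n$ and $\epsilon>0$ it holds for the strictly
increasing vector $(v_I+\epsilon|I|)_I$. This proves the last sentence of the
theorem.
\end{proof}

\begin{remark}
For $0<\alpha<1$, fully separable states have exactly the same entropy vectors as
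classical states. Indeed, let $\rho$ be fully separable. By the theorem of
Nielsen and Kempe~\cite{NK}, the spectrum of $\rho_{I\cup\{i\}}$ is majorised by
that of $\rho_I$, padded with zeros. Both $S_\alpha$ and the von Neumann entropy
$S$ are strictly Schur concave. So both are monotone in the set of parties, and
$S_\alpha(\rho_{I\cup\{i\}})=S_\alpha(\rho_I)$ holds if and only if
$S(\rho_{I\cup\{i\}})=S(\rho_I)$. For $I\subset J$ and $i\notin J$, monotonicity
and strong subadditivity~\cite{LR} give
\[
  0\leq S(\rho_{J\cup\{i\}})-S(\rho_J)\leq S(\rho_{I\cup\{i\}})-S(\rho_I).
\]
Hence \eqref{eq:fd} holds, and theorem~\ref{thm:classical-exact} applies.
\end{remark}

For $\alpha>1$, antichains take over the role of partition-free families.

\begin{theorem}\label{thm:classical-constant}
Let $1<\alpha\leq\infty$ and $a(n):=\binom{n}{\lceil n/2\rceil}$. For every
$v\in\MO^n$ there is a distribution $P$ with
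\[
  v_I+\log a(n)\leq H_\alpha(P_I)\leq v_I+\beta\log a(n)\qquad(I\in\cP).
\]
This is optimal in the sense that
\[
  \sup_{v\in\MO^n}\ \inf_P\ \max_{I\in\cP}\bigl|H_\alpha(P_I)-v_I\bigr|
  =\beta\log a(n),
\]
and the value does not change if the infimum runs over all quantum states.
\end{theorem}

\begin{proof}
The subsets of $[n]$ can be covered by $a(n)$ chains~\cite{BTK}, which we may
take to be maximal. For one such chain
$\emptyset=I_0\subset I_1\subset\cdots\subset I_n=[n]$, choose independent
variables $Y_1,\ldots,Y_n$ with $H_\alpha(Y_k)=v_{I_k}-v_{I_{k-1}}$. Give
$(Y_1,\ldots,Y_k)$ to the party in $I_k\setminus I_{k-1}$. A set $J\in\cP$ then
has entropy $v_{I_k}$, where $k$ is the least index with $J\subset I_k$. This is
at least $v_J$, with equality if $J$ belongs to the chain. Lemma~\ref{lem:min},
applied to these $a(n)$ distributions, gives $P$.

For the lower bound, let $\cF$ consist of the sets of size $\lceil n/2\rceil$,
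and $\cG$ of all larger sets. The union of two distinct members of $\cF$ lies in
$\cG$. Given $0\leq C<\beta\log a(n)$, let $v$ be $L+C$ on $\cG$ and $0$
elsewhere. Then $v\in\MO^n$. By proposition~\ref{prop:ineq}(ii), for large $L$ no
quantum state has all its entropies within $C$ of $v$.
\end{proof}

\section{Epilogue}

For a fixed order $0<\alpha<1$, the sets of quantum, fully separable and
classical entropy vectors are now known exactly, for any number of parties.
Beyond non-negativity, and monotonicity in the last two cases, the only
constraints are those recording that a state factorises or that one variable
is determined by others. For $1<\alpha\leq\infty$ we have found exactly how far
a vector of the ambient cone can be from the entropy vectors. The distance is
$\frac{\alpha}{\alpha-1}$ times the logarithm of the size of the largest
partition-free family in the quantum case, and of the largest antichain in the
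classical case.

This does not amount to a description of $\Sigma_\alpha^n$ or $\Gamma_\alpha^n$
for $\alpha>1$, and two concrete questions remain. First, we have not closed the
exponentially small gap in remark~\ref{rem:shift} for finite $\alpha$: is
$D_\alpha(n)=\beta\log p(n)$? Second, for which $v$ does the whole orthant
$v+\RR^{\cP}_{\geq0}$ lie in $\overline{\Sigma_\alpha^n}$? Inequality
\eqref{eq:ineq} shows that
\[
  \sum_{I\in\cF}2^{-v_I/\beta}\leq1
  \quad\text{for every partition-free }\cF
\]
is necessary, and by theorem~\ref{thm:kraft} the same inequality with $\cP$ in
place of $\cF$ is sufficient. We do not know whether the necessary condition
already suffices.

\end{document}
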